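# The Cost of Finding a Split: Tight Oracle Bounds for Divide-and-Conquer on Definite Pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demmel, Dumitriu, and Schneider diagonalize an $n\times n$ definite pencil to accuracy $\xi$ in $O(n^{\omega_0}L\log L)$ operations, where $L=\log(n/\xi)$. The factor $L$ pays for a binary search for a point that splits the spectrum evenly. This paper determines how much of that cost can be saved by methods that examine the pencil through shifts. Our exact-arithmetic oracle returns eigenvalue counts, spectral projectors, determinants, traces of rational functions of the pencil, and the action of these functions on vectors. A budget $s$ limits the number of shifts, the degree, and the number of vectors. For large $s$, with $\xi\le n^{-12}$ and $\log(1/\xi)\le s\le n^{1/31}$, we show that finding a balanced split of a bounded spectrum with gaps at least $\xi$ takes $\Theta(L/\log s)$ rounds of shifts. The lower bound holds for randomized methods and survives every input-independent Hermitian perturbation of norm at most $\xi$. A matching inverse-free search lowers the cost of the eigensolver, under its original hypotheses, to $O(n^{\omega_0}L/\log L)$. In the stated range this is optimal for polylogarithmic budgets when each round is charged one dense factorization. The lower bound does not apply to methods, such as tridiagonal reduction, that work directly with all the entries.

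**Keywords:** Definite pencil, spectral divide-and-conquer, query lower bound, shift-and-invert, Wishart distribution

**MSC Class:** 15A22, 65F15, 68Q17

## 1 Introduction

A pencil $(A,B)$ of Hermitian $n\times n$ matrices is *definite* when its Crawford number
$$\gamma(A,B)=\min_{\|x\|_2=1}|x^H(A+iB)x|$$
is positive. Its eigenvalues are then real, and spectral divide-and-conquer can diagonalize it by repeatedly cutting the spectrum at a real point. For the recursion to be efficient, the cuts should be balanced. We call $y\in\mathbb R$ *$\beta$-balanced* if $(-\infty,y]$ and $(y,\infty)$ each contain at least a fraction $\beta$ of the eigenvalues.

Demmel, Dumitriu, and Schneider [5] give an inverse-free algorithm of this kind, **EIG-DWH**. After a small random perturbation of the input, it reaches accuracy $\xi$ in $O(n^{\omega_0}L\log L)$ operations. Here $L=\log(n/\xi)$, and matrix multiplication costs $O(n^{\omega_0})$ with $2<\omega_0\le3$. (Their bound also involves a lower bound $\gamma$ on the Crawford number, but their hypothesis $\xi<n\gamma/\sqrt2$ reduces it to this form.)

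The two logarithmic factors have different origins. A binary search tests $O(L)$ candidate splits, and each test takes $O(\log L)$ weighted Halley iterations [6]. For general matrices, the analysis of [2] spends $O(L)$ iterations on each test. In the definite case the tests have become so cheap that the search is nearly the whole overhead.

Binary search extracts one bit from each test, although a factorization offers much more. If the spectrum is a single tight cluster, for instance, one trace locates it. Newton's method and Rayleigh quotient iteration can multiply the number of correct digits at each step. This suggests two questions:

1. Can traces, determinants, or shifted solves reduce the search to $O(\log L)$ factorizations, the cost of one test?
2. If not, can they improve on binary search at all?

We study these questions for *spectral searches* (Definition 2.2). Such a search names shifts in rounds, receives exact information about the pencil at those shifts, and may compute without limit in between.

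**Main Result.** *Let $s$ be sufficiently large, $n\ge s^{31}$, and $e^{-s}\le\xi\le n^{-12}$. Consider definite pencils with spectrum in $[-2,2]$ and eigenvalue gaps at least $\xi$. For a randomized spectral search with budget $s$, the worst-case number of rounds needed to find a $10^{-4}$-balanced point with probability $1/2$ is*
$$\Theta\!\left(\frac{\log(1/\xi)}{\log s}\right).$$
*The lower bound holds for pencils $(A,I)$, even after input-independent Hermitian perturbations of norm at most $\xi$. For $s=L^{O(1)}$, the upper bound is attained with seven QR factorizations per round and $O(1)$ final eigenvalue counts.*

With a polylogarithmic budget, then, the first question has a negative answer and the second a positive one. The bound of [5] can be lowered by a factor of $(\log L)^2$, and by no more within this class. Table 1 summarizes the results.

| Result | Finding one split | Diagonalization |
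|---|---|---|
| Binary search [5] | $O(L\log L)$ factorizations | $O(n^{\omega_0}L\log L)$ |
| Theorem 4.1, Corollary 4.2 | $O(L/\log L)$ factorizations | $O(n^{\omega_0}L/\log L)$ |
| Theorem 3.4, Corollary 4.3 | $\Omega(L/\log L)$ rounds | $\Omega(n^{\omega_0}L/\log L)$ |

*Table 1: Exact-arithmetic costs for $n^{-C}\le\xi\le n^{-12}$. The last row concerns spectral searches with polylogarithmic budget, charged one dense factorization per round.*

The hard example places almost all eigenvalues in one cluster and surrounds it with small random groups of eigenvalues at many nested scales. Seen from a distant shift, moving the cluster has the same effect as slightly moving the groups around it. Consequently, a round advances by at most one scale.

Several ingredients are borrowed from lower bounds for matrix-vector algorithms. Rotation invariance is used against adaptive queries in [13]. The closest argument is that of Chewi et al. [3], who reduce adaptive products to block Krylov data and compare spectra through moment matching and Wishart weights; see also [7, 8]. Those bounds concern polynomial information. Here the poles can follow the cluster, and traces are exact, so sampling noise alone hides nothing. We handle these two features with the nested construction and a pointwise comparison of densities (Lemma 3.2). We know of no earlier lower bound for finding a split that permits exact traces or determinants.

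Section 2 defines the model. Section 3 proves the lower bound and Section 4 the matching upper bound. Section 5 discusses which existing methods the model covers.

### 1.1 Notation

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $A^H$ for the conjugate transpose. Hermitian matrices carry real coordinates that are orthonormal for the Frobenius norm. The degree of a rational function is the larger of the degrees of its numerator and denominator. Logarithms are natural unless marked, and all procedures are measurable.

## 2 Background

### 2.1 Structured Divide-and-Conquer

A *diagonalization to accuracy $\eta$* consists of an invertible $X$ with unit columns and diagonal $\Lambda_A,\Lambda_B$ such that
$$\|X^HAX-\Lambda_A\|_2\le\eta,\qquad \|X^HBX-\Lambda_B\|_2\le\eta.$$
Following [5], a pencil is *$\epsilon$-shattered* by a real grid if its eigenvalues lie in distinct grid intervals and no Hermitian perturbation $(E,F)$ with $\|E\|_2^2+\|F\|_2^2\le\epsilon^2$ makes a grid point an eigenvalue.

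The next statement collects what is shown in the proofs of [5, Theorem 4.3 and Corollary 4.4]. We need it only for Corollary 4.2.

**Theorem 2.1** (Demmel, Dumitriu, and Schneider [5]). *Let $\|A\|_2,\|B\|_2\le1$, let $0<\gamma\le\gamma(A,B)$ be known, and let $\xi<\min\{1,n\gamma/\sqrt2\}$.*

1. *Add independent GUE matrices, scaled by $\xi/(13n)$, to $A$ and $B$. With probability $1-O(n^{-1})$, the result has Crawford number at least $\gamma/2$, has norm at most $3$, and is $\epsilon_0$-shattered by an equispaced grid in $(-r,r)$, where $r$ and $1/\epsilon_0$ are polynomial in $n/\xi$. Diagonalizing it to accuracy $\xi/2$ then diagonalizes $(A,B)$ to accuracy $\xi$.*
2. *Suppose an $m\times m$ subproblem has these properties with parameter $\epsilon$, and its target accuracy is $\eta$. Its eigenvalues are at least $\epsilon/3$ from the grid. Counting the eigenvalues on either side of a grid point, or dividing there, takes $O(m^{\omega_0}\log\log\frac{nr}{\epsilon\eta\gamma})$ inverse-free operations.*
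3. *A step that makes $O(1)$ counts and one division fails with probability $O(n^{-2})$. Otherwise the counts are correct, and both parts have the same properties with $\epsilon$ multiplied by $4\gamma/(5\gamma+30)$. Diagonalizations of the parts to accuracy $\eta/2$ combine into one of accuracy $\eta$.*

The algorithm in [5] divides into equal halves. The estimates above hold for any sizes $k$ and $m-k$, since their proof uses only $\sqrt{k(m-k)}\le m/2$. We also recall that a QR factorization costs $O(m^{\omega_0})$ operations [4].

### 2.2 Spectral Searches

**Definition 2.2.** Let $(A,B)$ be definite with $B$ invertible, and put $M=B^{-1}A$. A *spectral search with budget $s$* is a randomized procedure that is given $B$ and learns about $A$ in rounds.

Each round begins with the search naming a list of shifts in $\mathbb C$. The real shifts named so far divide $\mathbb R$ into left-open, right-closed *cells*. A rational function is *admissible* if it has degree at most $s$ and each of its finite poles is a named shift that is not an eigenvalue. The search then receives, exactly:

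1. all eigenvalues and eigenspaces in each cell that holds at most $n/2$ eigenvalues;
2. $\det(A-zB)$ for each shift $z$, and $\operatorname{tr}f(M)$ for every admissible $f$;
3. $f(M)v$ for admissible functions $f$ and vectors $v$, which it may choose adaptively within the round.

Over all rounds, it may name at most $s$ shifts and make at most $s$ queries of the third kind. It *finds* a point by naming it as a shift.

At most one cell holds more than $n/2$ eigenvalues, and distinct eigenspaces are $B$-orthogonal. Item 1 therefore determines the eigenvalue count and the full spectral projector of every cell. It also solves, at no charge, every small subproblem that has been cut off.

### 2.3 Analytic Tools

We use three classical facts.

- **Markov's polynomial inequality.** If $\deg P<D$, then $\max_{[-1,1]}|P'|\le D^2\max_{[-1,1]}|P|$.
- **The Wishart law.** Let $G_1,\dots,G_N\in\mathbb C^s$ be independent standard complex Gaussian vectors, with $N\ge s$. Then $W=\sum_iG_iG_i^H$ has density proportional to $(\det W)^{N-s}e^{-\operatorname{tr}W}$ and is independent of $(W^{-1/2}G_i)_{i\le N}$. Also $\mathbb E\|G_iG_i^H-I\|_F^2=s^2$.
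- **Weyl's integration formula.** A unitarily invariant Hermitian matrix whose ordered eigenvalues have density $p$ has density proportional to $p(\lambda)\prod_{i<j}(\lambda_i-\lambda_j)^{-2}$.

We also need the change-of-variables formula for coordinates that are chosen adaptively.

**Lemma 2.3.** *Let $\omega\in\mathbb R^d$ have density $\pi$, and let $\mathcal O$ be open. On the event $\omega\in\mathcal O$, define $y_j=F_j^y(\omega)$ successively for $j\le d$, where the smooth function $F_j^y$ depends only on $y_1,\dots,y_{j-1}$. Suppose that each map $F^y=(F_1^y,\dots,F_d^y)$ is injective on $\mathcal O$ with nonsingular derivative. Then, on this event, $y$ has density*
$$\frac{\pi(\omega_y)}{|\det (F^y)'(\omega_y)|},$$
*where $\omega_y\in\mathcal O$ solves $F^y(\omega_y)=y$. The density is zero if there is no solution.*

*Proof.* Let $J_j$ be the volume spanned by the gradients of $F_1^y,\dots,F_j^y$, with $J_0=1$. We claim that $(y_1,\dots,y_j,\omega)$ has law $dy_1\cdots dy_j\,\pi J_j^{-1}d\Sigma_j$, where $\Sigma_j$ is surface measure on the fiber $\{F_i^y=y_i,\ i\le j\}$.

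This is clear for $j=0$. On each fiber, $F_{j+1}^y$ is one fixed function whose tangential gradient has length $J_{j+1}/J_j$. The coarea formula on that fiber gives the claim for $j+1$. For $j=d$, the fiber has at most one point. ∎

## 3 A Pencil That Hides Its Median

Throughout this section, $s$ is a sufficiently large integer and
$$n\ge s^{31},\qquad e^{-s}\le\xi\le n^{-12}.\tag{3.1}$$
All implied constants are absolute.

### 3.1 The Construction

Set
$$K=\left\lfloor\frac{\log(1/\xi)}{310\log s}\right\rfloor,\qquad D=8s^3,\qquad N=\lfloor n/D^3\rfloor,$$
$$\sigma=D^{-11},\qquad \tau=D^{-22},\qquad \rho=D^{-27},\qquad \Delta=n^3\xi.$$
Then $1\le K\le s$. Since $D\le s^{3.1}$, we have $N\ge D^7$ and
$$4n^2\Delta\le4\xi^{7/12}\le\xi^{0.54}\le\rho^{2K}\le\rho^{K+1}.\tag{3.2}$$
Let $a_j=\cos\frac{(2j-1)\pi}{2D}$, $1\le j\le D$, be the Chebyshev nodes. As $D$ is even, they are at least $D^{-2}$ from one another, from $0$, and from $\pm1$.

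All variables $\chi_i$, $\theta_k$, and $u_{k,j}$ below are independent and uniform on $[-1,1]$. A *bunch of size $m$ at $x$* consists of the points $x+\Delta(4i-2+\chi_i)$, $1\le i\le m$, with fresh $\chi_i$ for each bunch. Define centers by
$$c_0=0,\qquad c_{k+1}=c_k+\rho^k\tau\theta_k.$$
The spectrum has $K+1$ levels.

- For $0\le k<K$, level $k$ consists of $D$ bunches of size $N$, placed at $c_k+\rho^k(a_j+\sigma u_{k,j})$.
- Level $K$ is a single bunch at $c_K$, holding the remaining $n-KDN>(1-1/s)n$ eigenvalues.

Let $A$ be the Hermitian matrix with these eigenvalues and an independent Haar unitary matrix of eigenvectors.

For $k<K$, we work in the *level-$k$ coordinate* $t=(\lambda-c_k)/\rho^k$. Let $\mathcal J_j$ index the $j$th bunch of level $k$, let $\mathcal J_0$ index all deeper levels, and write $u_j=u_{k,j}$. By (3.2) and downward induction on $k$,
$$t_i=a_j+\sigma u_j+o_i,\quad 0\le o_i\le\tau/n\quad(i\in\mathcal J_j,\ j\ge1),\qquad\quad |t_i|\le2\tau\quad(i\in\mathcal J_0).\tag{3.3}$$
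In particular, all these $t_i$ lie in $[-1,1]$. It follows that $\|A\|_2\le1$ and that all gaps of $A$ are at least $2\Delta$.

We track the progress of a search with the nested disks
$$\mathcal D_k=\{z\in\mathbb C:|z-c_k|<D\rho^k\},\qquad 0\le k\le K.$$

### 3.2 From Queries to Moments

Fix $k<K$. Condition on $\theta_0,\dots,\theta_{k-1}$ and on the eigenpairs of levels $0,\dots,k-1$. Let $n_k$ be the number of remaining eigenvalues, and attach to each an independent standard complex Gaussian vector $G_i\in\mathbb C^s$. With sums running over these eigenvalues, define
$$S(\phi)=\frac1N\sum_i\int_0^{t_i}\phi(t)\,dt,\qquad Y(\phi)=\frac1{\sqrt N}\sum_i\phi(t_i)(G_iG_i^H-I).$$

Call a real polynomial $q$ *distant* if $q(0)=1$, $\deg q<D$, and $q$ has no zero in $|t|<D$. Put
$$\mathcal R_q=\{P/q:\ P\text{ real},\ \deg P<D\}.$$
A *moment procedure* adaptively requests finitely many values $S(\phi)$ and $Y(\phi)$. We require that, for every sequence of answers, all its functions $\phi$ lie in a single $\mathcal R_q$ with $q$ distant. The polynomial $q$ may depend on the answers.

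**Lemma 3.1.** *Run a spectral search with budget $s$ on $(A,I)$ for at most $K$ rounds. Stop it as soon as it names a list that meets $\mathcal D_k$, before that round is answered. The joint law of $\theta_k$ and the named shifts can be reproduced by a randomized moment procedure.*

*Proof.* Every shift that must be answered has $|z|\ge D$ in the level-$k$ coordinate. The $n_k>n/2$ remaining eigenvalues therefore share one cell, and item 1 of Definition 2.2 involves only conditioned data.

For the other items, the contributions of earlier levels are known. It suffices to treat $UTU^H$, where $T=\operatorname{diag}(t_i)$ and $U$ is Haar of order $n_k$. Extend $S$ and $Y$ complex-linearly, and let $G$ be the matrix with rows $G_i^H$. Then
$$\operatorname{tr}f(T)=n_kf(0)+NS(f'),\qquad \det(I-T/z)=\exp\!\Big(NS\big(\tfrac1{t-z}\big)\Big),$$
$$G^H\phi(T)G=\sqrt N\,Y(\phi)+\operatorname{tr}\phi(T)\,I.\tag{3.4}$$
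The first two identities answer item 2.

For item 3 we generate $U$ gradually, in the spirit of [3, 13]. Call a vector *formal* if it is represented as $\sum_a\psi_a(T)Ge_a$ with known functions $\psi_a$. Inner products of formal vectors are available from (3.4). We maintain orthonormal formal vectors $x_b$ and explicit orthonormal vectors $y_b$. Given the history, $U$ will be uniform subject to $Ux_b=y_b$ for all $b$. A query $Uf(T)U^Hv$ is answered in two steps.

1. If $v$ is outside the span of the $y_b$, append its normalized orthogonal component to that list. Its preimage under $U$ is uniform on the unit sphere orthogonal to the existing $x_b$. We realize this preimage by projecting and normalizing an unused column of $G$. That column is independent of the history, because we consult only entries of (3.4) indexed by used columns.
2. Now $f(T)U^Hv$ is formal. If it is outside the span of the $x_b$, append its normalized orthogonal component. Draw the image of this component uniformly from the unit sphere orthogonal to the existing $y_b$.

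Both steps preserve the conditional law of $U$, and the answer is now an explicit combination of the $y_b$. On answers that make a step impossible, the procedure stops.

The functions used in (3.4) are combinations of products of at most $2s$ admissible functions and their conjugates. Their poles, including the one at infinity, have order at most $2s^2$. Take
$$q(t)=\prod_z\big[(1-t/z)(1-t/\bar z)\big]^{3s^2},$$
where $z$ runs over the answered shifts. This polynomial is distant, with degree at most $6s^3$. Every requested function, including each derivative, has the form $P/q$ with $\deg P\le6s^3+2s^2<D$. Its real and imaginary parts thus lie in $\mathcal R_q$. ∎

### 3.3 Masking the Next Center

For $0\le j\le D$, let $H_j=N^{-1/2}\sum_{i\in\mathcal J_j}(G_iG_i^H-I)$. We compare the true answers $S,Y$ with the *ideal* answers
$$S^0(\phi)=\sum_{j=1}^D\left(\int_0^{a_j}\phi+\sigma u_j\phi(a_j)\right),\qquad Y^0(\phi)=\sum_{j=1}^D\phi(a_j)H_j+\phi(0)H_0.$$
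The ideal answers are independent of $\theta_k$, which positions the next center.

**Lemma 3.2.** *For any moment procedure, and any event $\mathcal E$ determined by $\theta_k$ and the run of the procedure,*
$$\mathbb P_{\rm true}[\mathcal E]\le2\,\mathbb P_{\rm ideal}[\mathcal E]+O(D^{-3}).$$

*Proof.* For $j\ge1$ and $i\in\mathcal J_j$, put $W_j=NI+\sqrt NH_j$ and $w_i=W_j^{-1/2}G_i$. Then $\sum_{i\in\mathcal J_j}w_iw_i^H=I$.

Condition on the procedure's randomness, on $\theta_k$, on the $o_i$ and $w_i$, and on $(t_i,G_i)$ for $i\in\mathcal J_0$. What remains is
$$\omega=(u_1,\dots,u_D,H_1,\dots,H_D)\in\mathbb R^d,\qquad d=D(1+s^2)\le D^2.$$
By the Wishart law, its density is
$$\pi(\omega)\propto\prod_{j=1}^D\mathbf 1_{|u_j|\le1}\,(\det W_j)^{N-s}e^{-\operatorname{tr}W_j}.$$
Define the convex sets
$$\Omega=\{|u_j|\le1,\ \|H_j\|_F\le2D^3\ \text{ for } 1\le j\le D\},$$
$$\mathcal O=\{|u_j|<1-D^{-4},\ \|H_j\|_F<D^3\ \text{ for } 1\le j\le D\}.$$
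Since $\mathbb E\|H_j\|_F^2=s^2$, we have $\mathbb P[\omega\notin\mathcal O]=O(D^{-3})$. On $\Omega$, the eigenvalues of each $W_j$ lie in $[N/2,2N]$.

**Step 1: matching the answers for a fixed $q$.** The Lagrange polynomials at the nodes $a_j$ are
$$P_l(t)=\frac1D\Big(1+2\sum_{p=1}^{D-1}C_p(a_l)C_p(t)\Big),$$
where $C_p$ is the $p$th Chebyshev polynomial. Hence $|P_l|\le2$ on $[-1,1]$.

For distant $q$, factoring into linear terms shows that $q$, $1/q$, $q'/q$, and $(q'/q)'$ are all $O(1)$ on this interval. The functions $\phi_l=q(a_l)P_l/q$ form a basis of $\mathcal R_q$ with $\phi_l(a_j)=\delta_{lj}$. By Markov's inequality,
$$|\phi_l|=O(1),\qquad|\phi_l'|=O(D^2),\qquad|\phi_l''|=O(D^4)\qquad\text{on }[-1,1].\tag{3.5}$$

Define the map $\Psi_q$ by
$$u_l\mapsto u_l+\sigma^{-1}(S-S^0)(\phi_l),\qquad H_l\mapsto H_l+(Y-Y^0)(\phi_l).$$
For each $\phi_l$, the true answers at $\omega$ equal the ideal answers at $\Psi_q(\omega)$. By linearity, the same holds for every $\phi\in\mathcal R_q$.

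**Step 2: $\Psi_q$ is close to the identity on $\Omega$.** First,
$$(S-S^0)(\phi_l)=\frac1N\sum_{j\ge1}\sum_{i\in\mathcal J_j}\left(\int_{a_j}^{t_i}\phi_l-\sigma u_j\phi_l(a_j)\right)+\frac1N\sum_{i\in\mathcal J_0}\int_0^{t_i}\phi_l.$$
Both terms are $O(\sigma^2D^3)$, by (3.3), (3.5), $\tau=\sigma^2$, and $n/N\le2D^3$. The displacement of $u_l$ is therefore $O(\sigma D^3)$. Its derivative in $u_j$ is an average of the numbers $\phi_l(t_i)-\phi_l(a_j)$ over $\mathcal J_j$, which is $O(\sigma D^2)$. It does not depend on the $H_j$.

Next, put $x_j=a_j+\sigma u_j$ and $\varepsilon_i=\phi_l(t_i)-\phi_l(x_j)$ for $i\in\mathcal J_j$. The displacement of $H_l$ is $Z_1+Z_2+Z_3$, where
$$Z_1=\sum_{j\ge1}\big(\phi_l(x_j)-\phi_l(a_j)\big)H_j,$$
$$Z_2=\frac1{\sqrt N}\sum_{j\ge1}\bigg(W_j^{1/2}\Big(\sum_{i\in\mathcal J_j}\varepsilon_iw_iw_i^H\Big)W_j^{1/2}-\sum_{i\in\mathcal J_j}\varepsilon_i\,I\bigg),$$
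$$Z_3=\frac1{\sqrt N}\sum_{i\in\mathcal J_0}\big(\phi_l(t_i)-\phi_l(0)\big)(G_iG_i^H-I).$$
We bound these in Frobenius norm. By (3.5), $Z_1$ and its first partial derivatives are $O(\sigma D^6)$.

For $Z_2$, both $\varepsilon_i$ and $\partial\varepsilon_i/\partial u_j$ are $O(D^2\tau/n)$. We also have $\|\sum_i\varepsilon_iw_iw_i^H\|_2\le\max_i|\varepsilon_i|$, and likewise for the derivatives. Finally,
$$\|dW_j^{1/2}\|_F\le\frac{\|dW_j\|_F}{2\sqrt{N/2}}\le\|dH_j\|_F.$$
So $Z_2$ and its first partial derivatives are $O(D\sqrt{sN}\cdot D^2\tau/n)=O(\tau D^3)$.

The term $Z_3$ does not depend on $\omega$, but it must be bounded for all $q$ at once. Write $Z_3=\int_{-2\tau}^{2\tau}\phi_l'(x)Z(x)\,dx$, where
$$Z(x)=\frac{\operatorname{sign}x}{\sqrt N}\sum_{i\in\mathcal J_0:\ x\text{ between }0\text{ and }t_i}(G_iG_i^H-I).$$
Averaging over the conditioned Gaussians gives $\mathbb E\|Z(x)\|_F\le s\sqrt{n/N}=O(D^2)$. Thus $\int\|Z(x)\|_F\,dx\le\tau D^5$, except on a set of conditioned data of probability $O(D^{-3})$. This set does not depend on $q$, and we discard it. Then $Z_3=O(\tau D^7)$.

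In summary, the displacement of each $u_l$ and $H_l$ is $O(D^{-5})$, as are its first partial derivatives. Since $d\le D^2$,
$$\|\Psi_q'-I\|_2=O(D^{-3}),\qquad\det\Psi_q'=1+O(D^{-1}).$$
By convexity, $\Psi_q$ is injective on $\Omega$. Moreover, it maps $\mathcal O$ into $\Omega$.

**Step 3: comparing densities.** The gradient of $\log\pi$ in $H_j$ is $-\sqrt N\,W_j^{-1}(sI+\sqrt NH_j)$, which has Frobenius norm $O(D^3)$ on $\Omega$. Between $\omega\in\mathcal O$ and $\Psi_q(\omega)$, the function $\log\pi$ therefore changes by $O(D\cdot D^3\cdot D^{-5})$. For large $s$ and every distant $q$,
$$\frac{\pi(\omega)}{|\det\Psi_q'(\omega)|}\le2\,\pi(\Psi_q(\omega))\qquad(\omega\in\mathcal O).\tag{3.6}$$

**Step 4: adaptivity.** Break each request into real coordinates. The ideal answer to a coordinate is an affine function $\alpha(\omega)$. Its true answer is $\alpha(\Psi_q(\omega))$, where $q$ is the polynomial of that run.

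If the linear part of $\alpha$ is a combination of earlier ones, its answer follows from earlier answers by the same formula in both cases. Omit such coordinates. At the end of the run, add requests from $\mathcal R_q$ until exactly $d$ independent coordinates have been read.

The transcript $y\in\mathbb R^d$ now determines a polynomial $q(y)$ and an invertible affine map $\mathcal A_y$. The ideal answers are given by $\mathcal A_y$ and the true ones by $\mathcal A_y\circ\Psi_{q(y)}$. In both maps, the $j$th component is the answer to the $j$th request, so it depends only on $y_1,\dots,y_{j-1}$.

Lemma 2.3 shows that the ideal transcript has density
$$\frac{\pi(\mathcal A_y^{-1}y)}{|\det\mathcal A_y'|}.$$
On the event $\omega\in\mathcal O$, the true transcript has density zero or
$$\frac{\pi(\omega_y)}{|\det\mathcal A_y'|\,|\det\Psi_{q(y)}'(\omega_y)|},\qquad\text{where }\Psi_{q(y)}(\omega_y)=\mathcal A_y^{-1}y.$$
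By (3.6), the true density is at most twice the ideal one at every $y$. Integrate over $\mathcal E$ and over the conditioned data, and add the two exceptional probabilities. ∎

### 3.4 Perturbations

The eigensolver of [5] perturbs its input before searching. The variables $\chi_i$ ensure that this makes little difference.

**Lemma 3.3.** *Fix Hermitian $E,F$ with $\|E\|_2,\|F\|_2\le\xi$. Put $C=(I+F)^{-1/2}$ and $\widetilde A=C(A+E)C$. For every measurable set $\mathcal E$ of Hermitian matrices,*
$$\mathbb P[\widetilde A\in\mathcal E]\le2\,\mathbb P[A\in\mathcal E]+3n^{-2}.$$

*Proof.* Condition on all $\theta_k$ and $u_{k,j}$. The ordered eigenvalues of $A$ are then uniform on a box with sides $2\Delta$, on which all gaps are at least $2\Delta$. By Weyl's formula, the density of $A$ is proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^{-2}$ when its spectrum is in this box.

Since $\|\widetilde A-A\|_2\le3\xi$, no eigenvalue moves by more than $3\xi$. The spectrum stays in the box except with probability at most $3n\xi/\Delta=3n^{-2}$. When it stays, each gap changes by a factor $1+O(n^{-3})$, so the density changes by a factor $1+O(n^{-1})$. The affine map $A\mapsto\widetilde A$ has Jacobian $(\det C)^{2n}=1+O(n^2\xi)$. A change of variables completes the proof. ∎

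### 3.5 The Lower Bound

**Theorem 3.4.** *Assume (3.1) with $s$ sufficiently large, and let $A$ be the random matrix of Section 3.1. Let $E,F$ be random Hermitian matrices of norm at most $\xi$, independent of $A$. The pencil $(A+E,I+F)$ is definite, with spectrum in $[-2,2]$ and gaps at least $\xi$. Any spectral search with budget $s$, even one that knows $E$ and $F$, finds a $(1/s)$-balanced point of this pencil within*
$$K=\left\lfloor\frac{\log(1/\xi)}{310\log s}\right\rfloor$$
*rounds with probability at most $1/s$.*

*Proof.* The matrix $I+F$ is positive definite, and the eigenvalues of the pencil are those of $\widetilde A$, which are within $3\xi$ of those of $A$. This proves the first assertion.

Suppose first that $E=F=0$, and stop the search after $K$ rounds. Let $R_k$ be the first round in which it names a shift in $\mathcal D_k$, or $\infty$ if there is none. Since the disks are nested, $1\le R_0\le\dots\le R_K$.

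We claim that
$$\mathbb P[R_k=R_{k+1}<\infty]=O(D^{-3}).\tag{3.7}$$
On this event, the stopped search of Lemma 3.1 names a point of $\mathcal D_{k+1}$. In the level-$k$ coordinate, that disk has center $\tau\theta_k$ and radius $D\rho$. With ideal answers, the at most $s$ named shifts are independent of $\theta_k$. They then hit the disk with probability at most $sD\rho/\tau\le D^{-3}$. Lemmas 3.1 and 3.2 give (3.7).

Fewer than $n/s$ eigenvalues lie outside level $K$, so every $(1/s)$-balanced point belongs to $\mathcal D_K$. Success therefore requires $R_K\le K$, which forces $R_k=R_{k+1}$ for some $k<K$. By (3.7), this has probability $O(KD^{-3})=O(D^{-2})$.

In general, condition on $E$ and $F$. Because $(I+F)^{-1}(A+E)=C\widetilde AC^{-1}$, the search can be simulated on $(\widetilde A,I)$ with the same budget and rounds. Fix its randomness, apply Lemma 3.3 to the set of matrices on which the simulation succeeds, and average. The success probability is $O(D^{-2})+3n^{-2}\le1/s$. ∎

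Repeated squaring produces large degrees in few operations, so a polylogarithmic budget does not cover every short program. A weaker bound holds with no assumption on degrees, and it still excludes a doubly logarithmic search.

**Corollary 3.5.** *Consider a randomized program that starts from $I$ and $M=B^{-1}A$. It forms linear combinations and reads traces for free. It pays one step for each product, inverse, determinant, matrix-vector product, or eigenvalue count at a real point, and it has no other access to matrix entries. Fix $\beta>0$ and let $\xi=n^{-12}$. There is a distribution of definite pencils, with spectrum in $[-2,2]$ and gaps at least $\xi$, on which any such program with at most $\frac1{30}\sqrt{\log n}$ steps outputs a $\beta$-balanced point with probability $o(1)$.*

*Proof.* After $j$ steps, every matrix built is a rational function of $M$. By induction, these functions can be written over a common denominator with all degrees at most $2^j$.

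Treat each step as a round. For an inverse or determinant, name the zeros of the function involved, and for a count, name the given point. Name the output in one more round. For large $n$, this is a spectral search with budget $s=\lceil e^{\sqrt{\log n}}\rceil$. Condition (3.1) holds and $K\ge\frac1{26}\sqrt{\log n}-1$, so Theorem 3.4 applies. ∎

## 4 A Matching Search

The example in Section 3 spends eigenvalues at every scale on which it delays the search. Our algorithm exploits the fact that the supply is limited. It moves a window to a weighted mean of the spectrum and shrinks it in proportion to the weighted standard deviation. Each eigenvalue contributes appreciably to the variance at only a few scales, so most steps shrink the window by a large factor.

### 4.1 Moments from QR Factorizations

Let $(A,B)$ be an $m\times m$ definite pencil with finite eigenvalues, and let $\nu$ be the uniform probability measure on them. For a window with center $x$ and width $h>0$, put $t=(\lambda-x)/h$ and
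$$b_j=\int\frac{t^j}{(1+t^2)^2}\,d\nu,\qquad j=0,1,2.$$
We compute these moments to any tolerance $0<\delta\le10^{-6}$ without inversion. Extracting traces from nearby determinant values is a device also used by Louis and Vempala [9].

Let $p(t)\in\{1,t,1+t\}$, $f=p/(1+t^2)$, and $\alpha=\sqrt{\delta/(3m)}$. The quadratics $1+t^2\pm\alpha p(t)$ have no real zeros, so on $\mathbb R$ they equal $|t-\zeta_\pm|^2$ for explicit $\zeta_\pm\in\mathbb C$. Hence
$$\Pi:=\prod_{i=1}^m\big(1-\alpha^2f(t_i)^2\big)=\frac{|\det(A-(x+h\zeta_+)B)|^2\;|\det(A-(x+h\zeta_-)B)|^2}{|\det(A-(x+ih)B)|^4}.$$
With $\Sigma=\alpha^2\sum_if(t_i)^2\le2m\alpha^2$, we have $\Sigma-\Sigma^2/2\le1-\Pi\le\Sigma$. Thus $(1-\Pi)/(m\alpha^2)$ is within $2\delta/3$ of $\int f^2\,d\nu$.

The three choices of $p$ give $b_0$, $b_2$, and $b_0+2b_1+b_2$. We obtain estimates with $|\hat b_j-b_j|\le\delta$ from the moduli of seven determinants, and each modulus is read from one QR factorization.

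### 4.2 The Search

**Algorithm 1** (**ZOOM**).

**Input:** an $m\times m$ definite pencil, $m\ge2$, with spectrum in $[-r,r]$ and gaps at least $\kappa>0$.

**Output:** 23 candidate splits.

1. Set $\ell=3+\log_2(r/\kappa)$, $\delta=10^{-6}/\ell$, $x=0$, and $h=10r$.
2. Compute $\hat b_0,\hat b_1,\hat b_2$ for the window $(x,h)$.
3. Set $\bar t=\hat b_1/\hat b_0$ and $V=\hat b_2-\hat b_1^2/\hat b_0+5\delta$.
4. If $\hat b_0<0.9$ or $V>1/4000$, return the points $x+jh/100$ for $-11\le j\le11$.
5. Replace $(x,h)$ by $(x+\bar th,\ \sqrt{1000V}\,h)$ and go to step 2.

**Theorem 4.1.** *In exact arithmetic, **ZOOM** stops after $O(\ell/\log\ell)$ rounds of seven QR factorizations each. At least one of the returned points is $10^{-4}$-balanced.*

*Proof.* Call $[x-h/10,x+h/10]$ the *core* of the window. We first show that the core always has $\nu$-measure at least $3/4$. This is true initially. Assume it for the current window, and define
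$$Q(y)=\int\frac{(t-y)^2}{(1+t^2)^2}\,d\nu=b_2-2yb_1+y^2b_0.$$
Then $b_0\ge0.73$ and $|b_1|\le1/2$, so $|\bar t|\le1$. Replacing $b_j$ by $\hat b_j$ changes $Q$ by at most $4\delta$ on $[-1,1]$, and $\bar t$ minimizes the resulting quadratic. Therefore
$$Q(\bar t)+\delta\le V\le\min_{|y|\le1}Q(y)+9\delta.\tag{4.1}$$
If step 5 is reached, the new core is $\{|t-\bar t|\le\sqrt{10V}\}$. Its measure is at least
$$b_0-\frac{Q(\bar t)}{10V}\ge0.9-\delta-0.1\ge\frac34,$$
as required.

Next we count the updates. Suppose $T$ of them occur, with widths $h_0,\dots,h_T$ and values $V_0,\dots,V_{T-1}$. Every core contains at least two eigenvalues, so $h_T\ge5\kappa$ and $h_T/h_0\ge2^{-\ell}$. Each update at least halves $h$, so $T\le\ell$.

Every core also contains the median eigenvalue $\lambda_*$. Let $y_k\in[-0.1,0.1]$ be its coordinate in the $k$th window, and put $d_k=t-y_k=(\lambda-\lambda_*)/h_k$. Since $1+d_k^2\le2(1+t^2)$,
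$$\frac{(t-y_k)^2}{(1+t^2)^2}\le4\min\{d_k^2,d_k^{-2}\}.$$
For fixed $\lambda\ne\lambda_*$, the number $|d_k|$ at least doubles with each update. The right side thus sums over $k$ to at most $32/3$. By (4.1),
$$\sum_{k<T}V_k\le\frac{32}3+9\delta T\le11.$$
The inequality of arithmetic and geometric means now gives
$$4^{-\ell}\le(h_T/h_0)^2=\prod_{k<T}1000V_k\le(11000/T)^T.$$
Hence $T=O(\ell/\log\ell)$.

Finally, let $\beta=10^{-4}$ and suppose that no returned point is $\beta$-balanced. The distribution function of $\nu$ is at most $1/4$ at the first point and at least $3/4$ at the last. It must therefore pass from below $\beta$ to above $1-\beta$ between two consecutive points. So a $t$-interval of length $0.01$ inside $[-0.11,0.11]$ has measure at least $1-2\beta$. In particular, $b_0\ge0.97$.

At the midpoint $y$ of this interval, the integrand of $Q(y)$ is everywhere at most $1$. Consequently,
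$$V\le0.005^2+2\beta+9\delta<1/4000.$$
Neither stopping condition holds, which is a contradiction. ∎

Bounding a product of contraction factors through their sum is reminiscent of Radzik's analysis of Newton's method for fractional optimization [11].

*Proof of the Main Result.* The lower bound is Theorem 3.4. For the upper bound, note that $\log(1/\xi)\ge372\log s$ is large.

If $s\le\log^2(1/\xi)$, run **ZOOM** with $r=2$ and $\kappa=\xi$, and then name its candidates. This takes $O(L/\log L)=O(L/\log s)$ rounds and fewer than $\log(1/\xi)\le s$ shifts.

Otherwise, name $\lfloor\sqrt s\rfloor$ equally spaced real shifts per round in an interval containing the median. The counts shrink the interval by a factor of at least $\sqrt s$. After $O(L/\log s)$ rounds, which use at most $s$ shifts, it is shorter than $\xi$. Its right endpoint is then balanced. ∎

### 4.3 The Cost of Diagonalization

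Here scalar roots, logarithms, and rounding have unit cost, as in the pseudocode of [5].

**Corollary 4.2.** *Under the hypotheses of Theorem 2.1, a randomized, inverse-free algorithm diagonalizes $(A,B)$ to accuracy $\xi$, with probability $1-O(n^{-1})$, in $O(n^{\omega_0}L/\log L)$ exact arithmetic operations.*

*Proof.* Replace the binary search in **EIG-DWH** by **ZOOM**, with $\kappa=\epsilon/3$. Count the eigenvalues at the two grid points adjacent to each candidate, and divide at one that is $10^{-4}$-balanced.

Such a grid point exists. A balanced candidate $y$ satisfies $\lambda_k\le y<\lambda_{k+1}$ for some $k$. Shattering puts a grid point in $(\lambda_k,\lambda_{k+1})$, so one of the two grid points adjacent to $y$ lies in that interval.

There are $n-1$ divisions, each with at most 46 counts. Theorem 2.1 and a union bound give the accuracy and the success probability.

At depth $d$, we have $\log\frac{nr}{\epsilon\eta\gamma}=O((1+d)L)$, because $\gamma>\xi/n$. By Theorems 2.1 and 4.1, a subproblem of size $m$ at that depth costs $O(m^{\omega_0}(1+d)L/\log L)$. The sizes at depth $d$ sum to at most $n$, and each is at most $(1-10^{-4})^dn$. The total cost is thus
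$$O\!\left(\frac{n^{\omega_0}L}{\log L}\right)\sum_{d\ge0}(1+d)(1-10^{-4})^{d(\omega_0-1)},$$
and the series converges. ∎

**Corollary 4.3.** *Fix $C\ge12$ and let $n^{-C}\le\xi\le n^{-12}$. Consider a solver that adds input-independent Hermitian perturbations of norm at most $\xi$, and then divides at real points until every subproblem has size at most $0.9n$. Suppose it finds these points by a spectral search with budget at most $L^C$. Charge each round $m^{\omega_0}$, where $m$ is the size of the largest current subproblem. Then on some pencil $(A,I)$ with $\|A\|_2\le1$, its cost is $\Omega(n^{\omega_0}L/\log L)$ with probability $1-o(1)$. The implied constant depends on $C$.*

*Proof.* Apply Theorem 3.4 with $s=\lceil L^C\rceil$. Until a $(1/s)$-balanced point is named, one cell holds more than $(1-2/s)n$ eigenvalues. With probability at least $1-1/s$, this remains true for $K=\Omega(L/\log L)$ rounds. Averaging over $A$ yields a fixed pencil with the same property. ∎

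## 5 Comparison with Existing Methods

Definition 2.2 covers the following ways of choosing a split, and any adaptive combination of them, within the budget.

- **Bisection and multisection.** This includes the search in **EIG-DWH** whenever its computed ranks are correct, and searches based on inertia.
- **Random splitting with deflation.** With projectors treated as exact, this includes the Hermitian strategies of [1, 12].
- **Determinant and trace methods.** Examples are splitting at the mean of a subproblem, contour quadrature, and Newton or Laguerre iterations on the characteristic polynomial. Louis and Vempala [9] use such information to find the largest root with $O(\log n\log(1/\xi))$ evaluations.
- **Krylov methods.** These include Rayleigh quotient iteration, rational Krylov methods, and stochastic estimates of the spectral density.

Some limit on the budget is unavoidable. The traces of $M,\dots,M^n$ determine the spectrum. Likewise, when $B=I$, about $n/2$ vector queries reveal a principal submatrix of half the size. By Cauchy interlacing, its median eigenvalue has roughly $n/4$ or more eigenvalues of $A$ on each side.

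Methods that read this much lie outside the model. One example is the median-of-the-diagonal rule of Nakatsukasa and Higham [10]. Another is reduction to tridiagonal form, which underlies Sobczyk's deterministic Hermitian eigensolver [14]. Our lower bound is accordingly not a bound on the unrestricted arithmetic complexity of diagonalization, and we do not claim that Corollary 4.2 is optimal among such methods.

## 6 Conclusion

Definiteness allows a spectral projector to be computed with $O(\log L)$ factorizations. In the range studied here, choosing where to compute it takes $\Theta(L/\log L)$ rounds for spectral searches with polylogarithmic budget. The random perturbation that shatters the pseudospectrum does not remove this cost.

Three questions remain open.

1. For the programs of Corollary 3.5, which have no degree restriction, we prove only $\Omega(\sqrt L)$ steps. Is $\Omega(L/\log L)$ the truth?
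2. Our budget treats parallel and sequential vector queries alike. Does the bound $\Omega(L/\log L)$ persist with $n^{1-c}$ vectors requested in polylogarithmically many batches?
3. Our analysis of **ZOOM** assumes exact arithmetic, its constants are large, and the determinant formula of Section 4.1 involves cancellation. How much precision does a practical version need?
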